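# A Short Proof of the Hierarchical Restricted Isometry Guarantee for AFDM Estimation of Sparse Time-Varying Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the guarantee of Benzine, Bemani, Ksairi and Slock that polylogarithmically many affine frequency division multiplexing (AFDM) pilots provide a hierarchical restricted isometry for doubly sparse channels. The blocks of the hierarchy must be the delay-Doppler diagonals, as in the original proof: with the delay taps as blocks, the printed statement is shown to be false. For diagonal blocks we obtain the announced probability with slightly fewer pilots than announced. The underlying estimate for partial Fourier matrices is proved in full from one penalized minimization and four textbook inequalities. No restricted isometry theorem, covering number bound or iterative approximation scheme is used.

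## I. Introduction

A high-mobility wireless channel often has few active delays, each with few active Doppler shifts. One would like to know how many pilots such a channel requires. For AFDM [3], the answer given in [1, Theorem 2], following [2], is a number polylogarithmic in the delay and Doppler spreads. This result underlies the waveform comparison in [1] and is our subject.

The argument in [1] groups the unknowns along diagonals of the delay-Doppler grid and folds the received windows to obtain a Kronecker product. It then invokes the hierarchical restricted isometry property (HiRIP) of such products [4] and the restricted isometry property (RIP) of partial Fourier matrices [7]. The difficulty lies in the last step. For sparsity $k$, dimension $n$ and distortion $\delta$, Haviv and Regev [7], improving on [5] and [6], need on the order of
$$\delta^{-2}\log^2(1/\delta)\,k\log^2(k/\delta)\log n$$
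rows. The factor $\log^2(1/\delta)$ is removed in [8]. However, the pilot count in [1] contains $\log(k/\delta)$ only to the first power, so it follows from neither result.

The first power was reached recently by Burstein, Iosevich and Krause [9], whose work is the closest to ours. Their Theorem 1.6 requires on the order of $\delta^{-5}k\log(2k/\delta)\log(2en/k)$ rows, and their Remark 1.7 announces that further work reduces $\delta^{-5}$ to $\delta^{-2}\log(2/\delta)$. They run an entropic mirror descent predictor through threshold queries on a grid whose ratio depends on $\delta$. They then rebuild approximate row energies from the record of its mistakes and count the possible records.

The principle that one entropic potential can pay for all amplitude levels is due to [9], and we use it too. What simplifies our proof is that row energies are never approximated. We only locate the large rows, up to a factor of three in amplitude, and leave the rest to the contraction inequality. The locating is done by a penalized minimization whose values telescope, as in van Handel's interpolation method [10]. The predictor, its records, the fine grid and the reconstruction are then unnecessary. Splitting by amplitude goes back to [6], [7], our final absorption step to [5], and the use of diagonals to [1], [2].

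### Contributions

1. We prove that $O(\delta^{-2}k\log(k/\delta)\log n)$ random Fourier rows have the RIP. The proof consists of two short lemmas and symmetrization. It does not give the finer factor $\log(2en/k)$ of [9], which is not needed here.
2. We deduce the AFDM guarantee from an energy identity, without folding or a Kronecker theorem. We also show why its statement must refer to diagonal blocks.
3. Independently, we give a brief proof of the off-grid precision guarantee [1, Theorem 3].

### Outlines

Section II fixes the model. Section III states the on-grid results, which are proved in Appendices A and B. Section IV and Appendix C contain the off-grid complement.

### Notations

Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$, and $(\cdot)_N$ for reduction modulo $N$. The $\varepsilon_j$ are independent uniform signs, independent of everything else.

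## II. System Model: Doubly Sparse Channels and AFDM Pilots

### A. Channel

The channel is the vector $\boldsymbol\alpha=(\alpha_{l,q}I_{l,q})$, indexed by delays $0\le l<L$ and Doppler shifts $|q|\le Q$, where $L\ge3$ and $Q\ge1$. The $\alpha_{l,q}$ are gains and the $I_{l,q}$ are activity indicators. For activation probabilities $p_{\rm d},p_{\rm D}$, the sparsity levels are $s_{\rm d}=p_{\rm d}L$ and $s_{\rm D}=p_{\rm D}(2Q+1)$.

**Assumption 1.** Each $I_{l,q}$ is Bernoulli$(p_{\rm d}p_{\rm D})$, and the $L$ families $(I_{l,q})_q$ are mutually independent.

This is all we need from Definition 1 and Assumptions 1 and 2 of [1]. Independence there is understood jointly, as the Chernoff argument of [1] requires.

### B. Measurements

Let $P$ be the least positive integer with $(L-1)P+2Q+1\ge s_{\rm d}s_{\rm D}$. Then $P\le 2Q+1$. Set
$$B=(L-1)P+2Q+1,\qquad n=2\lceil Q/P\rceil+1 .$$
Take the chirp parameter $c_1=-P/(2N)$, where $N$ is the frame length. The opposite sign only replaces $q+Pl$ by $q-Pl$ below. By the AFDM input-output relation [1], [3], the path $(l,q)$ carries a symbol from index $\nu$ to index $\nu'=(\nu+q+Pl)_N$. It multiplies the symbol by its gain and by
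$$e^{\imath2\pi\left(c_1l^2-\nu l/N+c_2(\nu^2-\nu'^2)\right)}. \tag{1}$$
A pilot therefore spreads over a window of $B$ samples. The matrix $\mathbf M_{\rm p}$ maps $\boldsymbol\alpha$ to the noiseless samples in all pilot windows.

We use the pilot placement of [1, Appendix B] and make its implicit conventions explicit. The integer $n$ divides $N$, and $N/n\ge B$, so that windows do not overlap. The positions are $\xi_jN/n$ for $j=1,\dots,N_{\rm p}$, where the $\xi_j$ are independent and uniform on $\{0,\dots,n-1\}$, as in [7]. Each draw receives energy $1/N_{\rm p}$. A position drawn repeatedly carries one pilot with the summed energy. Remark 4 covers distinct positions with equal energies.

## III. Estimation of Doubly Sparse Channels with AFDM

### A. Relation to hierarchical sparsity

**Definition 1 (Diagonal HiRIP).** The $B$ diagonals of the grid are
$$\mathcal D_d=\{(l,q):q+Pl=d\},\qquad -Q\le d\le (L-1)P+Q .$$
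Let $\Sigma_k$ be the set of vectors with at most $k$ nonzero entries on each diagonal. The constant $\tilde\delta_k$ is the least $\delta$ such that
$$\big|\,\|\mathbf M_{\rm p}\mathbf x\|^2-\|\mathbf x\|^2\big|\le\delta\|\mathbf x\|^2\qquad\text{for all }\mathbf x\in\Sigma_k .$$

Thus $\tilde\delta_k$ is the HiRIP constant [4] with levels $(B,k)$ when the blocks are the diagonals.

Write $\lambda=\log(LP)$. Theorem 2 of [1] asserts that
$$N_{\rm p}\ge C\,\frac1{\delta^{2}}\log^2\frac1\delta\;\log\frac\lambda\delta\;\lambda\,\log n \tag{2}$$
pilots give a HiRIP constant at most $\delta$ with probability
$$1-e^{-\Omega(\log n\,\log(\lambda/\delta))}. \tag{3}$$
The last factor of (2) is printed there as $\log(Q/P)$. This is comparable to $\log n$ for $Q\ge2P$. For smaller $Q$ it can vanish and must be read as $\log n$.

**Remark 1 (The blocks must be diagonals).** The statement in [1] names the constant $\delta_{s_{\rm d},s_{\rm D}}$, whose blocks are the delay taps. Read literally, it is false. Take $L=2Q+1$ and $s_{\rm d}=s_{\rm D}=\lfloor\sqrt L\rfloor$. Then $P=1$, and $\mathcal D_Q$ has one point at each delay. Whatever the pilots, the columns indexed by $\mathcal D_Q$ vanish outside a common set of at most $N_{\rm p}$ rows. If $N_{\rm p}<s_{\rm d}$, any $s_{\rm d}$ of them are linearly dependent, so $\delta_{s_{\rm d},s_{\rm D}}\ge1$. Yet (2) allows $N_{\rm p}=O(\log^2L\,\log\log L)$ for fixed $\delta$.

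The constant actually estimated in [1, Appendix B] has as blocks the unions of diagonals with equal $d$ modulo $(L-1)P+1$. Every block may be active, with up to $(1+\epsilon)\lambda$ nonzero entries for a small $\epsilon>0$. All such vectors lie in $\Sigma_k$ once $k\ge(1+\epsilon)\lambda$. This is the assertion we prove, uniformly over the class.

### B. Theoretical analysis of sparse recovery

**Theorem 1 (HiRIP for AFDM).** *Let $k\ge1$ be an integer and $0<\delta\le1/2$.*

*(i) If $N_{\rm p}\ge C\delta^{-2}k\log(k/\delta)\log n$, then $\tilde\delta_k\le\delta$ with probability at least $1-e^{-\log n\,\log(k/\delta)}$.*

*(ii) Under Assumption 1, $\mathbb P[\boldsymbol\alpha\notin\Sigma_k]\le B(3e/k)^k$.*

*Proof.* See Appendix A. ∎

The choice $k=\lceil(1+\epsilon)\lambda\rceil$ gives the guarantee (2)–(3) without the factor $\log^2(1/\delta)$. A slightly larger $k$ lets (3) cover the randomness of the channel as well.

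**Corollary 1 (The guarantee of [1]).** *Let $\delta\le1/3$ and $k=\lceil2\lambda\log(1/\delta)\rceil$. Under (2), $\tilde\delta_k\le\delta$ with probability (3). Suppose also that Assumption 1 holds, that $Q\le(LP)^a$ for a fixed $a$, and that $L$ is large enough. Then $\tilde\delta_k\le\delta$ and $\boldsymbol\alpha\in\Sigma_k$ hold together with probability (3), the implied constant depending on $a$.*

*Proof.* We have $\log(\lambda/\delta)\le\log(k/\delta)\le3\log(\lambda/\delta)$, so Theorem 1(i) gives the first claim. For the second, $\log B$ and $\log n$ are $O(\lambda)$. Hence, for large $L$,
$$k\log\frac{k}{3e}-\log B\ \ge\ \lambda\log\frac1\delta\,\log\lambda\ \ge\ \frac\lambda2\log\frac\lambda\delta\ =\ \Omega\Big(\log n\,\log\frac\lambda\delta\Big).$$
Now apply Theorem 1(ii). ∎

**Remark 2.** The growth condition on $Q$ concerns only the event $\boldsymbol\alpha\in\Sigma_k$, and it holds in the regime $L\sim Q$ studied in [1]. Some such condition is unavoidable. Fix a large $L$, and activate delays with probability $1/2$ and their Doppler bins with probability $1/L$, all independently. Then $P=1$. As $Q\to\infty$, with probability tending to one some diagonal has a path at every active delay, and there are about $L/2$ of these.

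Theorem 1(i) rests on the following estimate.

**Theorem 2 (RIP for bounded isotropic rows).** *Let $\mathbf A\in\mathbb C^{m\times n}$ have independent rows $\mathbf a_j$ with entries of modulus at most one, and suppose $\mathbb E|\mathbf a_j\mathbf x|^2=\|\mathbf x\|^2$ for all $\mathbf x$. Let $k\ge1$, $0<\delta\le1/2$ and*
$$m\ge C\delta^{-2}k\log(k/\delta)\log(2n).$$
*With probability at least $1-e^{-c\delta^2m/k}$, every $k$-sparse $\mathbf x$ satisfies*
$$\big|\,m^{-1}\|\mathbf A\mathbf x\|^2-\|\mathbf x\|^2\big|\le\delta\|\mathbf x\|^2 .$$

*Proof.* See Appendix B. ∎

**Remark 3 (Recovery).** Appendix A splits the estimation problem into one partial Fourier problem per diagonal. Hard thresholding pursuit recovers $k$-sparse vectors at a geometric rate, up to an error proportional to the noise, whenever the RIP constant of order $3k$ is below $1/\sqrt3$ [13]. Theorem 2 with order $3k$ and $\delta=1/2$ supplies this condition for all diagonals at once.

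## IV. Doubly Sparse Channels with Off-Grid Doppler Shifts

This section is independent of the preceding results. In the off-grid model of [1],
$$h_{l,t}=\sum_{q}I_{l,q}\,e^{\imath2\pi tq/N}\sum_i\alpha_{l,q,i}\,e^{\imath2\pi t\kappa_i/N},\qquad 0\le t<N .$$
The $\kappa_i$ are uniform on $[-\frac12,\frac12]$. The gains are centered and mutually independent, the gains, offsets and indicators are independent of one another, and the total mean power is one.

The basis expansion model (BEM) $h^{\rm BEM}_{l,t}$ replaces each inner sum by its projection on the $K$ leading eigenvectors of the prolate matrix $\big[\frac{\sin(\pi(t-t')/N)}{\pi(t-t')}\big]_{t,t'}$.

**Theorem 3.** *For all $1\le K\le N$ and every $0\le t<N$,*
$$\sum_l\mathbb E|h_{l,t}-h^{\rm BEM}_{l,t}|^2\le9\left(\frac{(\pi/2)^K}{K!}\right)^{4/3}.$$
*In particular, for $\epsilon\le1/2$ the error is below $\epsilon$ once $K\ge C\log(1/\epsilon)$.*

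*Proof.* See Appendix C. ∎

## V. Conclusions

AFDM measures every delay-Doppler diagonal through the same partial Fourier matrix. The RIP of that matrix follows from contraction once its large output coordinates are roughly located, and a penalized minimization locates them cheaply. This proves the guarantee of [1] for diagonal blocks and saves a factor $\log^2(1/\delta)$ in the number of pilots.

## Appendix A: Proof of Theorem 1

The points of a diagonal have distinct, consecutive delays, and
$$|\mathcal D_d|\le\min\{L,\ 2Q/P+1\}\le n. \tag{4}$$

(i) Given $\mathbf x$, form $\boldsymbol\beta_d\in\mathbb C^n$ by putting $e^{\imath2\pi c_1l^2}x_{l,q}$ in position $(l)_n$ for each $(l,q)\in\mathcal D_d$, and zeros elsewhere. By (4), these positions are distinct. Let $A_{j,t}=e^{-\imath2\pi\xi_jt/n}$ for $0\le t<n$.

The sample at offset $d$ from a pilot involves only that pilot and the paths in $\mathcal D_d$. The $c_2$ phase in (1) is common to these paths. Therefore
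$$\|\mathbf M_{\rm p}\mathbf x\|^2=\sum_d\frac{\|\mathbf A\boldsymbol\beta_d\|^2}{N_{\rm p}},\qquad \|\mathbf x\|^2=\sum_d\|\boldsymbol\beta_d\|^2 .$$
If $\mathbf x\in\Sigma_k$, every $\boldsymbol\beta_d$ is $k$-sparse. By Parseval's identity, $\mathbf A$ meets the hypotheses of Theorem 2 with $m=N_{\rm p}$. Apply that theorem once and sum over $d$. For large $C$, the exponent $c\delta^2N_{\rm p}/k$ is at least $\log n\,\log(k/\delta)$.

(ii) The choice of $P$ gives
$$p_{\rm d}p_{\rm D}\le\frac{B}{L(2Q+1)}\le\frac P{2Q+1}+\frac1L .$$
By (4), $|\mathcal D_d|\,p_{\rm d}p_{\rm D}\le\frac{2Q+P}{2Q+1}+1\le3$. The indicators on $\mathcal D_d$ are independent, so at least $k$ of them equal one with probability at most
$$\binom{|\mathcal D_d|}{k}(p_{\rm d}p_{\rm D})^k\le(3e/k)^k .$$
Sum over the $B$ diagonals. ∎

## Appendix B: Proof of Theorem 2

We use four textbook inequalities. In each, $j$ runs over a finite set $S$.

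- **Symmetrization** [11, Section 6.1]. For independent bounded processes $Z_j$ and $p\ge1$,
$$\Big\|\sup_x\Big|\sum_j\big(Z_j(x)-\mathbb EZ_j(x)\big)\Big|\Big\|_{L^p}\le2\Big\|\sup_x\Big|\sum_j\varepsilon_jZ_j(x)\Big|\Big\|_{L^p}.$$
- **Contraction** [11, Theorem 4.12]. If $\phi$ is $b$-Lipschitz, $\phi(0)=0$ and $Y\subset\mathbb R^S$ is bounded, then $\mathbb E\sup_{Y}|\sum_j\varepsilon_j\phi(y_j)|\le2b\,\mathbb E\sup_{Y}|\sum_j\varepsilon_jy_j|$.
- **Finite maxima** [12, Section 2.5]. For finite $V\subset[-1,1]^S$, $\mathbb E\max_{V}\sum_j\varepsilon_jv_j\le\sqrt{2|S|\log|V|}$.
- **Bounded differences** [12, Theorem 6.2]. If flipping one sign changes a function $G$ of $(\varepsilon_j)_{j\in S}$ by at most $b$, then $\mathbb P[G>\mathbb EG+b\sqrt{|S|s/2}]\le e^{-s}$.

Fix a nonempty finite set $V=-V\subset[-1,1]^m$ and a number $\gamma\ge\max\{1,\log|V|\}$. Put
$$r_i=2^{-i},\qquad \psi(\mathbf w)=\log\sum_{\mathbf v\in V}e^{\langle\mathbf w,\mathbf v\rangle}.$$
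The first lemma describes a point of the convex hull of $V$ at every scale, with one budget for all scales.

**Lemma 1.** *For each $\mathbf y\in\operatorname{conv}V$ there are $\mathbf z_1,\mathbf z_2,\ldots\in\mathbb Z^m$ with*
$$\|\mathbf y-\nabla\psi(r_i\mathbf z_i)\|_\infty\le r_i\quad\text{for all }i,\qquad\sum_{i\ge1}r_i^2\|\mathbf z_i\|_1\le4\gamma .$$

*Proof.* Let $\Psi(\mathbf w)=\psi(\mathbf w)-\langle\mathbf w,\mathbf y\rangle$. Then $\Psi(\mathbf 0)\le\gamma$, and $\Psi\ge0$ because $\psi(\mathbf w)\ge\max_V\langle\mathbf w,\mathbf v\rangle$. Also $\partial_j^2\Psi\le1$, since this is the variance of $v_j$ under weights proportional to $e^{\langle\mathbf w,\mathbf v\rangle}$. Let $\mathbf z_i$ attain
$$F_i=\min_{\mathbf z\in\mathbb Z^m}\Big\{\Psi(r_i\mathbf z)+\tfrac12r_i^2\|\mathbf z\|_1\Big\}\in[0,\gamma].$$
The minimum exists because the objective tends to infinity with $\|\mathbf z\|_1$.

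Changing coordinate $j$ of $\mathbf z_i$ by $\pm1$ cannot lower the objective. By Taylor's formula,
$$0\le\pm r_i\,\partial_j\Psi(r_i\mathbf z_i)+\tfrac12r_i^2+\tfrac12r_i^2,$$
which is the first claim. Trying $\mathbf z=2\mathbf z_i$ at scale $i+1$ gives $F_{i+1}\le F_i-\frac14r_i^2\|\mathbf z_i\|_1$. Summing over $i$ gives the second. ∎

**Lemma 2.** *Let $0<\eta\le1$, $0<\theta\le1/4$, $u\ge0$ and $H=\gamma\log(1/\theta)+\theta m$. With probability at least $1-e^{-u}$,*
$$\Big|\sum_{j=1}^m\varepsilon_jy_j^2\Big|\le\eta\|\mathbf y\|^2+\frac C\eta(H+u)\qquad\text{for all }\mathbf y\in\operatorname{conv}V .$$

*Proof.* We first cut the square into layers. Let $J=\lceil\log_4(1/\theta)\rceil$, so that $r_J^2\le\theta$ and $J\le2\log(1/\theta)$. Put $f_i(t)=\min\{t^2,9r_i^2\}$ for $0\le i<J$, and $f_J=0$. With $\phi_i=f_{i-1}-f_i$,
$$t^2=\sum_{i=1}^J\phi_i(t)\qquad\text{for }|t|\le1 .$$
Each $\phi_i$ is $12r_i$-Lipschitz, vanishes at zero and takes values in $[0,36r_i^2]$. For $i<J$, it vanishes on $[-3r_i,3r_i]$.

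For $\mathbf z\in\mathbb Z^m$ and $i<J$, let $S_{i,\mathbf z}=\{j:|\partial_j\psi(r_i\mathbf z)|>2r_i\}$. Let $S_{J,\mathbf z}=\{1,\dots,m\}$. These sets do not depend on the signs. Define
$$G_{i,\mathbf z}=\sup_{\mathbf y\in\operatorname{conv}V}\Big|\sum_{j\in S_{i,\mathbf z}}\varepsilon_j\phi_i(y_j)\Big| .$$
A linear form attains its largest modulus over $\operatorname{conv}V$ on $V=-V$. Contraction and the bound for finite maxima thus give $\mathbb EG_{i,\mathbf z}\le24r_i\sqrt{2\gamma|S_{i,\mathbf z}|}$. Flipping a sign changes $G_{i,\mathbf z}$ by at most $72r_i^2$. Hence, with probability at least $1-e^{-s}$,
$$G_{i,\mathbf z}\le Cr_i\sqrt{|S_{i,\mathbf z}|(\gamma+r_i^2s)}\le\frac\eta2r_i^2|S_{i,\mathbf z}|+\frac C\eta(\gamma+r_i^2s). \tag{5}$$
Use this with
$$s=s_{i,\mathbf z}=u+i+3\theta m+\|\mathbf z\|_1\log(1/\theta).$$
Since $\sum_{\mathbf z}\theta^{\|\mathbf z\|_1}=\big(\frac{1+\theta}{1-\theta}\big)^m\le e^{3\theta m}$, we have $\sum_{i,\mathbf z}e^{-s_{i,\mathbf z}}\le e^{-u}$. So (5) holds for all $(i,\mathbf z)$ with probability at least $1-e^{-u}$.

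On that event, fix $\mathbf y$, take $\mathbf z_i$ from Lemma 1 and write $S_i=S_{i,\mathbf z_i}$. For $i<J$,
$$\{j:|y_j|>3r_i\}\subset S_i\subset\{j:|y_j|>r_i\}.$$
By the first inclusion, $\phi_i(y_j)=0$ for $j\notin S_i$. Therefore $|\sum_j\varepsilon_jy_j^2|\le\sum_{i=1}^JG_{i,\mathbf z_i}$. By the second,
$$\sum_{i=1}^Jr_i^2|S_i|\le\sum_j\sum_{i:\,r_i<|y_j|}r_i^2+r_J^2m\le\tfrac43\|\mathbf y\|^2+\theta m .$$
Finally, the budget in Lemma 1 gives
$$\sum_{i=1}^J(\gamma+r_i^2s_{i,\mathbf z_i})\le J\gamma+u+1+\theta m+4\gamma\log(1/\theta)\le7H+u .$$
Summing (5) over the pairs $(i,\mathbf z_i)$ proves the lemma. ∎

*Proof of Theorem 2.* Let $T$ be the set of $k$-sparse vectors with $\|\mathbf x\|^2=1/(2k)$. Put $\mu=m/(2k)$ and
$$\Delta=\sup_{\mathbf x\in T}\big|\|\mathbf A\mathbf x\|^2-\mu\big|,\qquad R=\sup_{\mathbf x\in T}\Big|\sum_j\varepsilon_j|\mathbf a_j\mathbf x|^2\Big| .$$
Both are bounded. By homogeneity, it suffices to show $\Delta\le\delta\mu$ with the stated probability.

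Condition on $\mathbf A$. Let $V$ consist of the real and imaginary parts of its columns and their negatives, and take $\gamma=\log(4n)$. For $\mathbf x\in T$, the Cauchy–Schwarz inequality gives $\|\operatorname{Re}\mathbf x\|_1+\|\operatorname{Im}\mathbf x\|_1\le1$. Hence $\operatorname{Re}(\mathbf A\mathbf x)$ and $\operatorname{Im}(\mathbf A\mathbf x)$ lie in $\operatorname{conv}V$. Applying Lemma 2 to both yields
$$R\le\eta(\mu+\Delta)+\frac C\eta(H+U)$$
for a random variable $U\ge0$ with $\mathbb P[U>u]\le e^{-u}$ for all $u\ge0$. In particular, $\|U\|_{L^p}\le p$ for $p\ge1$. By symmetrization,
$$\|\Delta\|_{L^p}\le2\|R\|_{L^p}\le2\eta\big(\mu+\|\Delta\|_{L^p}\big)+\frac C\eta(H+p).$$
Taking $\eta=\delta/24$ and rearranging gives, for an absolute constant $C_0$,
$$\|\Delta\|_{L^p}\le\frac{\delta\mu}6+\frac{C_0}\delta(H+p). \tag{6}$$

Choose $c_0=\min\{1,1/(36C_0)\}$, $\theta=c_0\delta^2/k$ and $p=\theta m$. The hypothesis on $m$, with $C$ large, ensures $1\le\gamma\log(1/\theta)\le p$. Thus $H+p\le3p=6c_0\delta^2\mu$, and (6) gives $\|\Delta\|_{L^p}\le\delta\mu/3$. By Markov's inequality,
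$$\mathbb P[\Delta>\delta\mu]\le3^{-p}\le e^{-c_0\delta^2m/k}.\qquad∎$$

**Remark 4 (Distinct pilot positions).** For a finite population of vectors, the mean of a convex function of the sample sum is no larger without replacement than with replacement [14]. Since $\Delta^p$ is a convex function of $\sum_j\mathbf a_j^{\rm H}\mathbf a_j$, the moment bound above carries over. Theorem 1 therefore also holds for $N_{\rm p}\le n$ uniformly chosen distinct positions.

## Appendix C: Proof of Theorem 3

Let $g_t=e^{\imath2\pi\kappa(t-N/2)/N}$, with $\kappa$ uniform on $[-\frac12,\frac12]$. The matrix $\mathbf R=\mathbb E\,\mathbf g\mathbf g^{\rm H}$ is $N$ times the prolate matrix. Let $\mathbf e$ be the residual of $\mathbf g$ after projection on the $K$ leading eigenvectors, and put $\sigma_t^2=\mathbb E|e_t|^2$. Cross terms between gains vanish and the total power is one, so the error in the theorem equals $\sigma_t^2$.

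We compare with polynomials, a standard device for prolate eigenvalues (see, e.g., [15]). The phase of $g_t$ is at most $\pi/2$ in modulus. By Taylor's formula, $\mathbf g$ is entrywise within $b=(\pi/2)^K/K!$ of a polynomial in $t$ of degree less than $K$. The leading eigenspace minimizes the mean squared distance to $\mathbf g$ among $K$-dimensional subspaces, so $\sum_t\sigma_t^2\le Nb^2$.

The projection commutes with $\mathbf R$, so $\mathbb E\,\mathbf e\mathbf e^{\rm H}\preceq\mathbf R$. Hence $\sigma_t\le1$ and
$$|\sigma_t-\sigma_{t'}|\le\|e_t-e_{t'}\|_{L^2}\le\|g_t-g_{t'}\|_{L^2}\le\pi|t-t'|/N .$$
It follows that $\sigma_{t'}\ge\sigma_t/2$ for at least $N\sigma_t/(2\pi)$ indices $t'$. Therefore $\sigma_t^3\le8\pi b^2$, which gives $\sigma_t^2\le9b^{4/3}$. ∎
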